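# The Information-Theoretic Limits of Encryption with Weak Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Honey encryption protects a message under a weak key by making every wrong key decrypt to an independent decoy. For a uniform key, Su, Cheng and Wang showed that such decoys form the weakest level of a strict hierarchy. We show that the hierarchy collapses in the setting for which honey encryption was invented, where the designer does not know which keys in a large key space are likely.

For every message distribution, every list of key probabilities and every leakage measure, honey encryption with a public tag is exactly optimal among all ciphers. Without the tag, it is optimal up to a factor of 12 for message recovery with any number of guesses. For mutual information, it is optimal up to three times the square root of the key's collision probability.

For keys of min-entropy $\log n$, we determine the optimal recovery probability for every message distribution up to a universal constant. The balls-into-bins loss of order $\log n/\log\log n$ turns out to be unavoidable for any cipher. For some sources, the standard rule of matching the decoys to the message distribution loses this factor unnecessarily. We also prove that the ideal cipher exactly minimizes worst-case mutual information, for every $n$ and every message space.

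When the key distribution is known but arbitrary, we solve the design problem exactly. The largest equivocation of any cipher is $\min \mathbb E[-\log(a_K+b_M)]$, where $a$ and $b$ are nonnegative weights on keys and messages with total mass one. Knowing the key distribution is worth at most one bit of equivocation, and can be worth $0.827$ bits.

## 1 Introduction

An adversary who can try every key sees a ciphertext as a table of candidate plaintexts. Secrecy depends on how the wrong entries, the decoys, are generated. Su, Cheng and Wang [SCW26] ranked the possibilities for a key that is uniform on $n$ values. Over a fixed alphabet, the best i.i.d. decoys leak $\Theta(n^{-1})$ nats, the best correlated decoys leak $\Theta(n^{-2})$, and message-dependent decoys eventually leak nothing.

Honey encryption [JR14] uses i.i.d. decoys, so this ranking suggests that much better ciphers exist for weak keys. Weak keys, however, are rarely uniform on a known set. Three other situations arise.

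**Passwords.** The frequencies of the most popular passwords may be roughly known. Which strings have those frequencies depends on the population and on what the attacker knows about the user.

**Min-entropy keys.** The standard model of an imperfect key assumes only that no value has probability above $1/n$. One cipher must serve all such distributions.

**Known biased sources.** A key may come from a source whose distribution has been measured. The cipher can then be tailored to it.

We characterize the best secrecy that any cipher can provide in each situation.

### 1.1 Known and Unknown Key Distributions

A *cipher* $\Pi=(\mathsf{Enc},\mathsf{Dec})$ has message space $[d]$, key space $[N]$, randomized encryption, deterministic decryption and perfect correctness. It encrypts one message $M\sim P$, where $P=(p_m)$ has full support. The adversary is unbounded and knows $\Pi$, $P$ and the key distribution. Logarithms are natural, $\Delta_d$ is the probability simplex, and $U_d$ is the uniform distribution.

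**Leakage measures.** A *leakage measure* is a quantity $V=\mathbb E\,F(P_{M|C})$, where $C$ is the ciphertext and $F$ is continuous and convex on $\Delta_d$. Our main examples are:

- the mutual information $I$, with $F(\pi)=H(P)-H(\pi)$;
- the probability $S_\ell$ of recovering $M$ with $\ell$ guesses, with $F(\pi)=\mathrm{top}_\ell(\pi)$, the sum of the $\ell$ largest entries.

The definition also covers total-variation information, negative expected posterior variance, and the vulnerability for every gain function with finitely many actions [ACM+20].

**Profiles and placements.** A *key profile* is a probability vector $\kappa_1\ge\dots\ge\kappa_n>0$. A *placement* is an injection $\iota:[n]\to[N]$. The key is $\iota(K)$, where $K\sim\kappa$ is independent of $M$. Write $V(\Pi,\iota)$ for the resulting leakage. The optimal leakages for known and unknown key distributions are

$$
V^{\rm kn}(P,\kappa)=\inf_\Pi V(\Pi,\mathrm{id}),\qquad
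V^{\rm unk}(P,\kappa)=\sup_{N\ge n}\ \inf_\Pi\ \max_\iota V(\Pi,\iota).
$$

In the second problem the designer may know $P$ and $\kappa$, but not $\iota$. The supremum is an increasing limit in $N$.

For $\kappa=U_n$, the second problem is exactly the min-entropy model. Every distribution of min-entropy at least $\log n$ is a mixture of uniform distributions on $n$ keys, and revealing the mixture component cannot decrease leakage.

**Honey encryption.** Fix a *blanket* distribution $Q$ with $P\ll Q$. To encrypt $m$ under key $k$, the cipher $\mathrm{HE}(Q)$ outputs a table with $m$ in position $k$ and independent samples from $Q$ elsewhere. Decryption reads position $k$.

This is the idealized form of honey encryption, which is implemented compactly with an encoder and an ideal cipher [JR14, SCW26]. The standard choice is $Q=P$. The choice $Q=U_d$ is the ideal cipher itself.

A *tagged honey cipher* first publishes a finite-valued tag $\tau$, drawn from a distribution that depends only on $m$. It then applies $\mathrm{HE}(Q_\tau)$. We require $Q_\tau(m)>0$ whenever $m$ can produce $\tau$.

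The leakage of these ciphers does not depend on $N$ or $\iota$. We write $V^{\rm he}(P,\kappa)$ and $V^{\rm tag}(P,\kappa)$ for the infima over the untagged and tagged classes.

### 1.2 Main Results

#### 1.2.1 Optimality of Honey Encryption

For every prior, every key profile and every leakage measure,

$$V^{\rm unk}=V^{\rm tag}.$$

This follows from a simulation theorem. Each cipher is associated with one tagged honey cipher that is at least as secure for all priors, profiles and adversarial goals, up to an explicit error that vanishes as $N$ grows.

For the two standard measures, the tag is nearly useless:

$$
I^{\rm he}-3\|\kappa\|_2\le I^{\rm unk}\le I^{\rm he},
\qquad
\tfrac1{12}S_\ell^{\rm he}\le S_\ell^{\rm unk}\le S_\ell^{\rm he}.
$$

Neither loss depends on the prior or on the size of the message space.

#### 1.2.2 Optimal Secrecy for Min-Entropy Keys

**Message recovery.** For $1\le \ell\le n$, put

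$$
v_m(s)=1+\frac{\log(1/s)}{\log\big(e+s/(\ell p_m)\big)},\qquad
s^*=\min\Big\{s\in[\mathrm{top}_\ell(P),1]:\ \sum_m p_mv_m(s)\le \frac{ns}{\ell}\Big\}. \tag{1}
$$

We prove that $s^*/7\le S_\ell^{\rm unk}(P,U_n)\le 6s^*$. The upper bound uses the blanket $q_m\propto p_mv_m(s^*)$, which oversamples popular messages.

**Mutual information.** The least worst-case leakage of any cipher is exactly $\log d-\mathbb E H(\hat U)$, where $\hat U$ is the empirical distribution of $n$ uniform samples from $[d]$. For a fixed prior, the $1/n$ leakage of i.i.d. decoys found in [SCW26] is optimal among all ciphers, including its constant.

#### 1.2.3 Exact Secrecy for Known Key Distributions

For every joint distribution of key and message,

$$
\max_\Pi H(M\mid C)=\min_{(a,b)\in\Delta_{n+d}}\mathbb E\log\frac1{a_K+b_M}. \tag{2}
$$

The same theorem gives the exact optimum for every number of guesses and for Arimoto's conditional Rényi entropy of every order.

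### 1.3 Technical Overview

**Sampling the decryption table.** If the likely keys are placed at random, their decryptions form a random sample of the whole table. Any structure built into the table then matters only through its empirical distribution. That distribution serves as both tag and blanket.

**Averaging blankets.** To remove the tag, we replace the blankets $Q_\tau$ by one average. For mutual information, a Laplace transform shows that equivocation is close to a jointly concave function of prior and blanket. For message recovery, we weight each tag by the adversary's success probability on it.

**Betting and matchings.** An adversary can bet on keys and messages before seeing the ciphertext. The optimality conditions for the best such bet produce a doubly substochastic matrix. Decomposing it into matchings gives a cipher against which no other bet does better.

### 1.4 Related Work

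**Honey encryption.** Juels and Ristenpart [JR14] bounded message recovery by a maximum bin load. Jaeger, Ristenpart and Tang [JRT16] treated partial information. Both papers analyze particular constructions.

The closest work is by Cheng et al. [CSL+26]. They determine the optimal one-guess success probability when both distributions are known, and show that schemes which ignore the key distribution cannot attain it in general. We determine what such schemes can attain, and extend the known-distribution optimum beyond one guess.

**Optimal ciphers.** Maximizing equivocation goes back to Shannon [Sha49]. Ho et al. [HCGU12] showed that perfect secrecy requires $\kappa_1\le 1/d$. For uniform keys, [SCW26] obtained the optimal equivocation from the channel-design theorem of Khouzani and Malacaria [KM19]. Formula (2) removes the uniformity assumption. We take the table viewpoint and the likelihood-ratio method from [SCW26].

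**Weak randomness.** McInnes and Pinkas [MP90] proved impossibility results when the weak key is the only randomness. Here the sender has perfect private coins. Radhakrishnan and Ta-Shma [RT00] proved lower bounds for extractors, which limit ciphers that first extract a uniform key. Our lower bounds make no assumption about how a cipher works.

**Techniques.** The sampling argument adapts the idea behind the finite de Finetti theorem of Diaconis and Freedman [DF80]. The duality behind (2) parallels entropy splitting for perfect graphs [CKL+90], applied to the line graph of a complete bipartite graph. The betting description of Arimoto entropy appears in [LKSC19]. The integral representation of the logarithm is classical; see [MS20].

### 1.5 Paper Organization

Section 2 describes posteriors under non-uniform keys. Section 3 proves the simulation theorem, and Section 4 removes the tag. Sections 5 and 6 treat min-entropy keys and known key distributions. Section 7 concludes. The appendices contain the remaining proofs.

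## 2 Likelihood Ratios and Posteriors under Non-Uniform Keys

Fix a profile $\kappa$. For $q\in(0,1]$, let $B_1,\dots,B_n$ be i.i.d. $\mathrm{Bern}(q)$, independent of $K\sim\kappa$. Define

$$
\xi_q=\frac1q\sum_k\kappa_kB_k,\qquad W_q=\kappa_K+\sum_{k\ne K}\kappa_kB_k .
$$

Thus $W_q$ is the total probability of the keys that decrypt correctly when the true message has blanket probability $q$.

Let $\mathcal E(P,Q)$ and $S_\ell(P,Q)$ denote the equivocation $H(M\mid C)$ and the recovery probability of $\mathrm{HE}(Q)$. In these quantities we allow priors with zero entries. For a table $c\in[d]^n$, set

$$X_m(c)=\frac{p_m}{q_m}\sum_{k:\,c_k=m}\kappa_k,$$

with $X_m=0$ when $p_m=0$. Expectations involving $X$ are always taken under the reference law $Q^{\otimes n}$.

**Property 2.1.** *Let $P\ll Q$ and $L=\sum_mX_m$.*

*(a) We have $\Pr[M=m,C=c]=Q^{\otimes n}(c)X_m(c)$. When $p_m>0$, the law of $X_m$ is that of $p_m\xi_{q_m}$. Moreover,*
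$$
S_\ell(P,Q)=\mathbb E\,\mathrm{top}_\ell(X),\qquad
\mathcal E(P,Q)=\mathbb E\Big[L\log L-\sum_mX_m\log X_m\Big].
$$

*(b) For every function $\phi$, $\mathbb E[\xi_q\phi(q\xi_q)]=\mathbb E\,\phi(W_q)$. The variable $W_q$ is stochastically nondecreasing in $q$.*

*(c) If $q'\le q$ and $\phi$ is convex, then $\mathbb E\phi(\xi_q)\le\mathbb E\phi(\xi_{q'})$.*

*(d) If $m\ne m'$ and $f,g$ are nondecreasing, then $\mathrm{Cov}(f(X_m),g(X_{m'}))\le0$.*

*Proof.* For (a), sum $p_m\kappa_k\prod_{j\ne k}q_{c_j}$ over the keys with $c_k=m$. The posterior is therefore $X/L$.

For (b), expand the factor $\xi_q$ and condition its $k$-th term on $B_k=1$. Monotonicity follows by coupling the $B_k$.

For (c), retain each success independently with probability $q'/q$. This gives a copy of $\xi_{q'}$ with conditional mean $\xi_q$, so Jensen's inequality applies.

For (d), let $A=\{k:c_k=m\}$. Then $f(X_m)$ is nondecreasing in $A$, while $\mathbb E[g(X_{m'})\mid A]$ is nonincreasing in $A$. Harris's inequality [Har60] states that two such functions of independent bits have nonpositive covariance. □

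Conditioned on its tag, a tagged honey cipher is $\mathrm{HE}(Q_\tau)$ with prior $P_\tau=P_{M|\tau}\ll Q_\tau$. Its equivocation is $\mathbb E\,\mathcal E(P_\tau,Q_\tau)$, and its recovery probability is $\mathbb E\,S_\ell(P_\tau,Q_\tau)$.

## 3 Reduction from General Encryption to Tagged Honey Encryption

Given a cipher $\Pi$, let $\tau(c)\in\Delta_d$ be the empirical distribution of $\mathsf{Dec}_1(c),\dots,\mathsf{Dec}_N(c)$.

**Construction.** On message $m$, the cipher $\Pi^\circ$ draws a fresh uniform $J\in[N]$ and publishes the tag $\tau=\tau(\mathsf{Enc}_J(m))$. It uses the blanket $Q_\tau=\tau$. Correctness of $\Pi$ gives $Q_\tau(m)\ge1/N$, so $\Pi^\circ$ is a tagged honey cipher.

**Theorem 3.1 (Simulation).** *Let $\kappa$ be any profile with $n\le N$, and let $\iota$ be a uniformly random placement. There is a randomized map $\mathsf{Sim}$ such that, for every message $m$,*

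$$
D_{\rm TV}\Big(\mathsf{Sim}\big(\iota,\mathsf{Enc}_{\iota(K)}(m)\big),\ \mathsf{Enc}^\circ_K(m)\Big)\le\delta:=\frac1N\sum_{k=1}^n(k-1)\kappa_k ,
$$

*where $\Pi^\circ$ is run with key space $[n]$.*

*Proof.* Draw $J_1,\dots,J_n$ independently and uniformly from $[N]$, and build $\iota$ in order. Set $\iota(k)=J_k$ if that value is unused. Otherwise, choose a uniformly random unused value. Then $\iota$ is a uniform placement, and $\Pr[\iota(k)\ne J_k]=(k-1)/N$.

On input $(\iota,c)$, the simulator samples $(J_k)$ from its conditional law given $\iota$. It outputs

$$\big(\tau(c),\ \mathsf{Dec}_{J_1}(c),\dots,\mathsf{Dec}_{J_n}(c)\big).$$

Replace $c=\mathsf{Enc}_{\iota(K)}(m)$ by $c'=\mathsf{Enc}_{J_K}(m)$, using the same encryption coins. This changes the output with probability at most $\Pr[\iota(K)\ne J_K]=\delta$.

Now condition on $K=k$. Since $J_k$ is uniform, $\tau(c')$ has the law of the tag of $\Pi^\circ$. Entry $k$ equals $m$. The other $J_j$ are independent of $(J_k,c')$, so given $c'$ the remaining entries are i.i.d. from $\tau(c')$. This is exactly the law of $\mathsf{Enc}^\circ_k(m)$. □

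**Interpretation.** The error $\delta$ is the expected number of wrong guesses in a dictionary attack, divided by the size of the key space. It is small whenever a dictionary attack is much faster than exhaustive search.

**Theorem 3.2 (Exact optimality).** *For all $P$ and $\kappa$ and every leakage measure, $V^{\rm unk}=V^{\rm tag}$. For a gain function with values in $[0,1]$, every cipher with $N$ keys satisfies $\max_\iota V(\Pi,\iota)\ge V^{\rm tag}-\delta$.*

*Proof.* Tagged honey ciphers exist for every $N$, and their leakage is independent of the placement. Hence $V^{\rm unk}\le V^{\rm tag}$.

Suppose that $F(\pi)=\max_a\sum_m\pi_mg(a,m)$, where $g$ takes values in an interval of length $B$. An adversary against $\Pi$ can run the simulator and then the optimal attack on $\Pi^\circ$. Therefore

$$\max_\iota V(\Pi,\iota)\ge\mathbb E_\iota V(\Pi,\iota)\ge V^{\rm tag}-B\delta.$$

Every continuous convex $F$ is uniformly within any $\varepsilon>0$ of a maximum of finitely many linear functions. The bound then holds with error $2\varepsilon+B_\varepsilon\delta$. Let $N\to\infty$ and then $\varepsilon\to0$. □

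**Example 3.1 (Some measures need the tag).** Let $M=(M_1,M_2)$ be uniform on $[D]^2$, and let $\kappa=U_n$. The adversary is later told $M_1$ and must guess $M_2$. This is a gain function whose actions are maps $[D]\to[D]$.

Under any untagged blanket, some decoy shares $M_1$ with probability at most $n/D$. The success probability therefore tends to $1$ as $D\to\infty$. With tag $M_1$ and decoys uniform on $\{M_1\}\times[D]$, it tends to $1/n$.

## 4 Removing the Tag

### 4.1 Mutual Information

Define the Poisson analogue of $\xi_q$ by $\zeta_q=q^{-1}\sum_k\kappa_kZ_k$, where the $Z_k$ are i.i.d. $\mathrm{Poi}(q)$. Put

$$h^\circ(p,q)=-\mathbb E[p\zeta_q\log(p\zeta_q)],\qquad h^\circ(0,0)=0.$$

**Theorem 4.1 (Optimality for mutual information).** *Let $\eta=\|\kappa\|_2$. The function $h^\circ$ is jointly concave. With $I^\circ=H(P)-\sup_{Q\gg P}\sum_mh^\circ(p_m,q_m)$, we have*

$$I^\circ-3\eta\le I^{\rm unk}(P,\kappa)\le I^{\rm he}(P,\kappa)\le I^\circ .$$

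Optimizing over all ciphers thus reduces, within $3\eta$, to a separable concave program over the blanket. The proof first mixes a small amount of $P_\tau$ into each $Q_\tau$, which bounds the likelihood ratios. It then averages over tags. Details are in Appendix A.1.

### 4.2 Message Recovery

**Theorem 4.2 (Optimality for message recovery).** *Consider a tagged honey cipher, and write $\sigma_\tau=S_\ell(P_\tau,Q_\tau)$ and $\sigma=\mathbb E\sigma_\tau$. The blanket $\bar Q=\mathbb E[\sigma_\tau Q_\tau]/\sigma$ satisfies $S_\ell(P,\bar Q)\le12\sigma$. Consequently, for all $P$, $\kappa$ and $\ell$,*

$$S_\ell^{\rm unk}\le S_\ell^{\rm he}\le12\,S_\ell^{\rm unk}.$$

The proof shows that, under each tag, the weight $X_M$ of the true message rarely exceeds $2\sigma_\tau/\ell$. Property 2.1(c) then transfers this tail bound to the averaged blanket. Details are in Appendix A.2.

## 5 Optimal Secrecy for Min-Entropy Keys

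Throughout this section $\kappa=U_n$, so $\mathrm{HE}(Q)$ is the canonical shuffle-only model of [SCW26]. The proofs are in Appendix B.

### 5.1 Message Recovery

The number $s^*$ in (1) exists because each $v_m$ is continuous and $v_m(1)=1$.

**Theorem 5.1 (Optimal recovery probability).** *For every prior $P$ and all $1\le\ell\le n$,*

$$s^*/7\le S_\ell^{\rm unk}(P,U_n)\le S_\ell(P,Q^*)\le6s^*,\qquad\text{where } q_m^*\propto p_mv_m(s^*).$$

**Corollary 5.2 (The balls-into-bins loss is inherent).** *As $n\to\infty$,*

$$\sup_{P,\ \ell\le n}\ \frac{S_\ell^{\rm unk}(P,U_n)}{S_\ell^{\rm kn}(P,U_n)}=\Theta\Big(\frac{\log n}{\log\log n}\Big).$$

*The lower bound already holds for $P=U_n$ and $\ell=1$.*

For other priors, the same loss comes only from choosing the wrong blanket.

**Corollary 5.3 (Matching the prior can be far from optimal).** *Let $P$ have $\lfloor n/\log n\rfloor$ messages of probability $1/n$, with all other probabilities at most $n^{-2}$. Then*

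$$S_1(P,Q^*)\le \frac{18}{n},\qquad S_1(P,P)=\Omega\Big(\frac{\log n}{n\log\log n}\Big).$$

### 5.2 Mutual Information

**Theorem 5.4 (Exact optimality of the ideal cipher).** *For all $d,n\ge2$,*

$$I^{\rm unk}(U_d,U_n)=\log d-\mathbb E H(\hat U).$$

*The ideal cipher $\mathrm{HE}(U_d)$ leaks at most this amount under every prior.*

As $d=n\to\infty$, this value tends to $\mathbb E[Z\log Z]\approx0.5734$ nats, where $Z\sim\mathrm{Poi}(1)$. So when the key's min-entropy equals the message length, the optimal leakage tends to about $0.827$ bits.

**Theorem 5.5 (Fixed priors).** *For fixed $P$ with $d\ge2$, as $n\to\infty$,*

$$I^{\rm unk}(P,U_n)=\frac{1+o(1)}{2n}\Big(\sum_m\sqrt{p_m(1-p_m)}\Big)^2 .$$

In particular, neither the $n^{-2}$ rate nor the perfect secrecy in the hierarchy of [SCW26] survives uncertainty about the key distribution.

## 6 Optimal Secrecy for Known Key Distributions

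### 6.1 An Exact Duality

Let $\psi:[0,\infty)\to[-\infty,\infty)$ be concave, nondecreasing, continuous, and finite on $(0,\infty)$. After seeing $C$, the adversary distributes a unit stake $z(C)\in\Delta_d$ over the messages and receives $\psi(z_M(C))$. For a posterior $\pi$, the optimal expected payoff is as follows.

| Utility $\psi(z)$ | Optimal payoff | Measure |
|---|---|---|
| $\log z$ | $-H(\pi)$ | Shannon equivocation |
| $\min\{1,\ell z\}$ | $\mathrm{top}_\ell(\pi)$ | Recovery with $\ell$ guesses |
| $z^\beta/\beta$, with $\beta=1-1/\alpha\neq 0$ | $\lVert\pi\rVert_\alpha/\beta$ | Arimoto entropy of order $\alpha$ |

**Theorem 6.1 (Optimal cipher for a known distribution).** *For every joint law $\mu$ of $(K,M)$ on $[n]\times[d]$,*

$$\min_\Pi\ \sup_z\ \mathbb E\,\psi(z_M(C))=\max_{(a,b)\in\Delta_{n+d}}\mathbb E\,\psi(a_K+b_M).$$

*Proof.* **Lower bound.** Against any cipher, stake $z_m(c)=b_m+\sum_{k:\mathsf{Dec}_k(c)=m}a_k$. Correctness gives $z_M(C)\ge a_K+b_M$.

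**Upper bound.** Fix a maximizer $(a,b)$, which exists by compactness. If $\psi$ has finite slope at zero, extend it linearly to negative arguments. Otherwise $a_k+b_m>0$ on the support of $\mu$, since moving toward the center of the simplex would improve any point where this fails. In both cases the objective is finite and concave near $(a,b)$.

The first-order conditions give a number $\lambda$ and supergradients $g_{km}\ge0$ of $\psi$ at $a_k+b_m$ such that

$$\sum_m\mu_{km}g_{km}\le\lambda\quad\text{for all }k,\qquad\sum_k\mu_{km}g_{km}\le\lambda\quad\text{for all }m.$$

Here we set $g_{km}=0$ outside the support of $\mu$. Equality holds when $a_k>0$ and when $b_m>0$, respectively. Hence

$$\mathbb E[g_{KM}(a_K+b_M)]=\lambda.$$

For every cipher and every strategy, concavity now gives

$$\mathbb E\psi(z_M(C))\le\mathbb E\psi(a_K+b_M)+\mathbb E[g_{KM}z_M(C)]-\lambda. \tag{3}$$

If $\lambda=0$, then $g=0$ and any cipher works. Otherwise the matrix $x_{km}=\mu_{km}g_{km}/\lambda$ has row and column sums at most one. By the Birkhoff–von Neumann theorem in its substochastic form, there is a distribution $\nu$ on partial matchings between keys and messages that includes each edge $(k,m)$ with probability $x_{km}$.

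To encrypt $m$ under $k$, output a matching drawn from $\nu$ conditioned on containing $(k,m)$. If $x_{km}=0$, output that single edge. Decryption returns the partner of the key, or a fixed message if the key is unmatched. This cipher is perfectly correct, and

$$\mathbb E[g_{KM}z_M(C)]=\lambda\sum_c\nu(c)\sum_{(k,m)\in c}z_m(c)\le\lambda,$$

because a matching contains each message at most once. Substituting into (3) completes the proof. □

### 6.2 Equivocation and Message Recovery

Taking $\psi=\log$ proves (2). We now return to independent keys and messages.

**Corollary 6.2 (Any number of guesses).** *The optimum $S_\ell^{\rm kn}(P,\kappa)$ is the value at $\ell$ of the least concave majorant of*

$$r\longmapsto\max_{i+j=r}\big[1-(1-\mathrm{top}_i(\kappa))(1-\mathrm{top}_j(P))\big],\qquad r=0,1,2,\dots$$

*Proof.* Use $\psi(z)=\min\{1,\ell z\}$. Given $(a,b)$, draw $u$ uniformly from $[0,1]$ and put

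$$A=\{k:\ell a_k>u\},\qquad B=\{m:\ell b_m>1-u\}.$$

Then $\mathbb E(|A|+|B|)\le\ell$ and $\Pr[k\in A\text{ or }m\in B]=\psi(a_k+b_m)$.

Conversely, take any random pair $(A,B)$ with expected total size at most $\ell$. The weights $a_k=\Pr[k\in A]/\ell$ and $b_m=\Pr[m\in B]/\ell$ have total mass at most one. By the union bound, $\psi(a_k+b_m)\ge\Pr[k\in A\text{ or }m\in B]$.

The optimum is therefore the largest value of $\Pr[K\in A\text{ or }M\in B]$ over such pairs, drawn independently of $(K,M)$. For fixed sizes, the likeliest keys and messages are best. Randomizing the sizes gives the concave majorant. □

For $\ell=1$, Theorem 6.1 gives $\max\{\kappa_1,\max_mp_m\}$, the value found in [CSL+26].

**Corollary 6.3 (Knowing the key distribution is worth at most one bit).** *Let $H_0=-\mathbb E\log(\kappa_K+p_M)$. Then*

$$H_0\le\mathcal E(P,P)\le\max_\Pi H(M\mid C)\le H_0+\log2 .$$

*In particular, $I^{\rm unk}\le I^{\rm kn}+\log2$.*

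*Proof.* For the last inequality, take $a=\kappa/2$ and $b=P/2$ in (2). When $Q=P$ we have $L=1$, so Property 2.1 gives $\mathcal E(P,P)=-\sum_mp_m\mathbb E\log W_{p_m}$. Apply Jensen's inequality with $\mathbb E[W_{p_m}\mid K]\le\kappa_K+p_m$. □

The one-time pad gives $I^{\rm kn}(U_n,U_n)=0$. By Theorem 5.4, one bit cannot be replaced by less than $0.827$ bits.

## 7 Conclusion

The gains from correlated and message-dependent decoys depend on knowing which keys are likely. Without that knowledge, designing an optimal cipher reduces to choosing a tag and a blanket. For mutual information and message recovery, the blanket alone nearly suffices. With that knowledge, an optimal cipher is a random matching obtained from one concave program.

Our results concern one message and perfect correctness. We have not determined whether the error term in Theorem 4.1 is needed to compare $I^{\rm unk}$ with $I^{\rm he}$ for min-entropy keys. Theorem 5.4 shows that the two are equal for uniform messages.

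## A Missing Proofs in Section 4

### A.1 Proof of Theorem 4.1

Integration by parts and Frullani's integral give, for $x\ge0$,

$$-x\log x=\int_0^\infty\big[1-e^{-tx}-x(1-e^{-t})\big]\frac{dt}{t^2}. \tag{4}$$

For each $x$, the integrand has constant sign. We may therefore exchange the integral with an expectation whenever $|x\log x|$ is integrable.

Define $h(0,q)=0$ and, for $p,q>0$,

$$h(p,q)=-\mathbb E[p\xi_q\log(p\xi_q)]=p\log(q/p)-p\,\mathbb E\log W_q .$$

The second equality is Property 2.1(b).

**Lemma A.1.** *The function $h^\circ$ is jointly concave, and $h^\circ(p,q)\le h(p,q)\le h^\circ(p,q)+\eta p$.*

*Proof.* Put $y_k=q(1-e^{-tp\kappa_k/q})$. Then

$$\mathbb Ee^{-tp\xi_q}=\prod_k(1-y_k)\le\exp\Big(-\sum_ky_k\Big)=\mathbb Ee^{-tp\zeta_q}.$$

Both $\xi_q$ and $\zeta_q$ have mean one, so (4) gives $h\ge h^\circ$.

Each $y_k$ is the perspective of a concave function. It is therefore jointly concave in $(p,q)$, including at $(0,0)$, where its value is zero. Since $1-e^{-y}$ is concave and increasing, (4) shows that $h^\circ$ is jointly concave.

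It remains to show that

$$\Delta:=\mathbb E[\zeta_q\log\zeta_q]-\mathbb E[\xi_q\log\xi_q]\le\eta,$$

because $h-h^\circ=p\Delta$. The second expectation is nonnegative. The first is at most $\mathrm{Var}(\zeta_q)=\eta^2/q$. Hence $\Delta\le\eta^2/q$.

For a second bound, Poisson size-biasing gives

$$\mathbb E[\zeta_q\log(q\zeta_q)]=\mathbb E\log\Big(\kappa_K+\sum_k\kappa_kZ_k\Big).$$

Condition on $K$ and on the indicators of $\{Z_k>0\}$ for $k\ne K$. We have $\mathbb E[1+Z_K]=1+q$ and $\mathbb E[Z_k\mid Z_k>0]=q/(1-e^{-q})\le1+q$. By Jensen's inequality, the right side is at most

$$\log(1+q)+\mathbb E\log W_{1-e^{-q}}\le q+\mathbb E\log W_q .$$

Thus $\Delta\le\min\{q,\eta^2/q\}\le\eta$. □

**Lemma A.2.** *Let $P\ll Q$, $\varepsilon=\eta/(1+\eta)$ and $Q'=(1-\varepsilon)Q+\varepsilon P$. Then*

$$\sum_mh(p_m,q_m)\le\mathcal E(P,Q)\le\sum_mh(p_m,q_m')+2\eta .$$

*Proof.* The first inequality follows from Property 2.1(a), since $\mathbb EL=1$ implies $\mathbb E[L\log L]\ge0$.

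For the second, we construct a forecast of $M$ from the ciphertext $C$ of $\mathrm{HE}(Q)$. For each $m$ with $p_m>0$, put $q_m^+=\max\{q_m,q_m'\}$. Choose $\gamma_m\in[0,q_m^+]$ with $q_m+(1-q_m)\gamma_m=q_m^+$. Form $A_m$ from $\{k:C_k=m\}$ by adding each other key independently with probability $\gamma_m$. Set

$$Y_m=\frac{p_m}{q_m'}\sum_{k\in A_m}\kappa_k .$$

Gibbs' inequality for the forecast $Y/\sum_mY_m$, followed by Jensen's inequality, gives

$$\mathcal E(P,Q)\le-\mathbb E\log Y_M+\log\mathbb E\sum_mY_m .$$

Given $M=m$, the key mass of $A_m$ has the law of $W_{q_m^+}$, which stochastically dominates $W_{q_m'}$. Hence $-\mathbb E\log Y_M\le\sum_mh(p_m,q_m')$.

Given $(M,K)$, the expected key mass of any $A_m$ is at most $q_m^++\kappa_K\mathbf 1\{M=m\}$. Also $q_m^+/q_m'\le1/(1-\varepsilon)$, $p_m/q_m'\le1/\varepsilon$ and $\mathbb E\kappa_K=\eta^2$. Therefore

$$\mathbb E\sum_mY_m\le\frac1{1-\varepsilon}+\frac{\eta^2}{\varepsilon}=(1+\eta)^2\le e^{2\eta}.\qquad\square$$

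*Proof of Theorem 4.1.* The lower bounds in the two lemmas give $I^{\rm he}\le I^\circ$.

Now take any tagged honey cipher. Put $Q_\tau'=(1-\varepsilon)Q_\tau+\varepsilon P_\tau$ and $Q''=\mathbb EQ_\tau'$. Since $\mathbb EP_\tau=P$, we have $P\ll Q''$. The upper bounds in the lemmas and joint concavity give

$$\mathbb E\,\mathcal E(P_\tau,Q_\tau)\le\mathbb E\sum_mh^\circ\big(P_\tau(m),Q_\tau'(m)\big)+3\eta\le\sum_mh^\circ(p_m,q_m'')+3\eta .$$

Thus $I^{\rm tag}\ge I^\circ-3\eta$, and Theorem 3.2 completes the proof. □

### A.2 Proof of Theorem 4.2

Write $G(q,x)=\Pr[W_q\ge x]$.

**Lemma A.3.** *Let $P\ll Q$, $S=S_\ell(P,Q)$ and $\vartheta=2S/\ell$. Then*

$$\alpha:=\sum_{m:\,p_m>0}p_m\,G(q_m,\ q_m\vartheta/p_m)\le2S .$$

*Proof.* Let $\mathcal L=\{m:X_m\ge\vartheta\}$ and $Z=\sum_{m\in\mathcal L}X_m$. By Property 2.1(b), $\mathbb EZ=\alpha$. It follows that $\mathbb E|\mathcal L|\le\alpha/\vartheta$. Summing Property 2.1(d) over pairs $m\ne m'$ gives

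$$\mathbb E[Z(|\mathcal L|-1)]\le\mathbb EZ\cdot\mathbb E|\mathcal L|\le\alpha^2/\vartheta .$$

When $\mathcal L$ is nonempty,

$$\mathrm{top}_\ell(X)\ge Z\min\{1,\ell/|\mathcal L|\}\ge\frac{\ell Z}{\ell+|\mathcal L|-1}.$$

Apply Cauchy–Schwarz on this event:

$$\alpha^2\le\mathbb E\Big[\frac{Z}{\ell+|\mathcal L|-1}\Big]\,\mathbb E\big[Z(\ell+|\mathcal L|-1)\big]\le\frac S\ell\Big(\ell\alpha+\frac{\alpha^2}\vartheta\Big)=S\alpha+\frac{\alpha^2}2 .$$

Hence $\alpha\le2S$. □

For a tagged honey cipher, define two functions of $(\tau,M)$:

$$\rho=Q_\tau(M),\qquad\Theta=\frac{2\sigma_\tau}{\ell P_\tau(M)} .$$

Averaging Lemma A.3 over tags gives

$$\mathbb E\,G(\rho,\rho\Theta)\le2\sigma. \tag{5}$$

Since $\Pr[\tau\mid M=m]=\Pr[\tau]P_\tau(m)/p_m$, we also have

$$\mathbb E[\Theta\mid M=m]\le\frac{2\sigma}{\ell p_m},\qquad\mathbb E[\rho\Theta\mid M=m]\le\frac{2\sigma\bar q_m}{\ell p_m}. \tag{6}$$

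Finally, for any nonnegative thresholds $t_m$,

$$\mathrm{top}_\ell(X)\le\mathrm{top}_\ell(t)+\sum_m(X_m-t_m)_+ . \tag{7}$$

*Proof of Theorem 4.2.* Put $T_m=8\sigma/(\ell p_m)$ and condition on $M=m$. By (6) and Markov's inequality, with probability at least $1/2$ both $\Theta\le T_m$ and $\rho\Theta\le T_m\bar q_m$ hold.

On this event, $r=\rho\Theta/T_m$ is at most both $\rho$ and $\bar q_m$. Parts (b) and (c) of Property 2.1 give

$$G(\rho,\rho\Theta)\ge G(r,rT_m)=\mathbb E\big[\xi_r\mathbf 1\{\xi_r\ge T_m\}\big]\ge\mathbb E(\xi_r-T_m)_+\ge\mathbb E(\xi_{\bar q_m}-T_m)_+ .$$

It follows from (5) that $\sum_mp_m\mathbb E(\xi_{\bar q_m}-T_m)_+\le4\sigma$. Applying (7) to $\mathrm{HE}(\bar Q)$ with $t_m=8\sigma/\ell$ gives

$$S_\ell(P,\bar Q)\le8\sigma+4\sigma .$$

The last assertion follows from Theorem 3.2. □

## B Missing Proofs in Section 5

Here $nW_q$ has the law of $1+\mathrm{Bin}(n-1,q)$. We use the following bound, valid for integers $1\le j\le n-1$:

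$$\Pr[\mathrm{Bin}(n-1,q)\ge j]\ge\Big(1+\frac{2j}{nq}\Big)^{-j}. \tag{8}$$

To prove it, form $j$ disjoint blocks of $b=\lfloor(n-1)/j\rfloor\ge n/(2j)$ trials. Each block independently contains a success with probability $1-(1-q)^b\ge bq/(1+bq)$.

### B.1 Proof of Theorem 5.1

**Upper bound.** Write $s=s^*$, $\theta=s/\ell$, $v_m=v_m(s)$ and $Q=Q^*$. Each occurrence of $m$ in the table contributes

$$\omega_m=\frac{p_m}{nq_m}=\frac{\sum_ip_iv_i}{nv_m}\le\frac\theta{v_m}$$

to $X_m$. Set $t_m=ep_m+2\theta$, and let $B\sim\mathrm{Bin}(n-1,q_m)$. Property 2.1(b) gives

$$\mathbb E(X_m-t_m)_+\le p_m\Pr[\omega_m(1+B)>t_m].$$

Let $j=\lfloor v_m\rfloor$, so that $j\omega_m\le\theta$. On the event in this probability, $B-j+1>(t_m-\theta)/\omega_m$. Also

$$\mathbb E[B(B-1)\cdots(B-j+1)]\le(nq_m)^j=(p_m/\omega_m)^j.$$

Markov's inequality therefore bounds the probability by

$$\Big(\frac{p_m}{t_m-\theta}\Big)^j=(e+\theta/p_m)^{-j}\le(e+\theta/p_m)^{-(v_m-1)}=s .$$

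By (7), $S_\ell(P,Q^*)\le e\,\mathrm{top}_\ell(P)+2s+s\le6s$.

**Lower bound.** By Theorem 3.2, it suffices to show that $s^*\le7\sigma$ for every tagged honey cipher with success probability $\sigma$. We may assume $\sigma<1/7$. Ignoring the ciphertext shows that $\sigma\ge\mathrm{top}_\ell(P)$. Every posterior has at most $n$ positive entries, so also $\sigma\ge\ell/n$.

Use $\rho$ and $\Theta$ from Appendix A.2, and put

$$Y=n\rho\Theta,\qquad D=\log(e+2\Theta)\ge1,\qquad\lambda=\tfrac12\log(1/\sigma)\le n .$$

By (6), $\mathbb EY\le2n\sigma/\ell$.

If $Y\le n$, apply (8) with $j=\lceil Y\rceil-1$; the case $j=0$ is trivial. This gives

$$G(\rho,\rho\Theta)\ge(1+2\Theta)^{-Y}\ge e^{-DY}.$$

On the event $Y<\lambda/D$ we have $Y\le n$, so $G(\rho,\rho\Theta)\ge\sqrt\sigma$. By (5), this event has probability at most $2\sqrt\sigma$. Hence

$$\mathbb EY\ge\lambda\,\mathbb E[1/D]-2\lambda\sqrt\sigma\ge\lambda\,\mathbb E[1/D]-1 .$$

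The function $x\mapsto1/\log(e+2x)$ is convex and decreasing. Jensen's inequality given $M$, together with (6), yields

$$\lambda\,\mathbb E[1/D]\ge\frac12\sum_m\frac{p_m\log(1/\sigma)}{\log\big(e+4\sigma/(\ell p_m)\big)}\ge\frac12\Big(\sum_mp_mv_m(7\sigma)-1\Big).$$

Combining these bounds and using $n\sigma/\ell\ge1$, we obtain

$$\sum_mp_mv_m(7\sigma)\le3+\frac{4n\sigma}\ell\le\frac{7n\sigma}\ell .$$

Thus $7\sigma$ is feasible in (1). □

### B.2 Proofs of Corollaries 5.2 and 5.3

*Proof of Corollary 5.2.* Let $s_0=\max\{\mathrm{top}_\ell(P),\ell/n\}$, so that $S_\ell^{\rm kn}\ge s_0$. Choose $y=O(\log n/\log\log n)$ with $y\ge e$ and $y\ge2+\log n/\log y$. We claim that $s^*\le ys_0$. This is immediate if $ys_0\ge1$.

Otherwise, consider the messages with $p_m>s_0/\ell$. There are fewer than $\ell$ of them, so their total mass is at most $s_0$. Their contribution to $\sum_mp_m(v_m(ys_0)-1)$ is at most $s_0\log(1/s_0)\le1$. The other messages contribute at most $\log n/\log y$. Hence $\sum_mp_mv_m(ys_0)\le y\le nys_0/\ell$, which proves the claim and the upper bound.

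For $P=U_n$ and $\ell=1$, the number $y=ns^*$ satisfies $y\log(e+y)\ge\log(n/y)$. This forces $y=\Omega(\log n/\log\log n)$. The one-time pad gives $S_1^{\rm kn}=1/n$. □

*Proof of Corollary 5.3.* At $s=3/n$, the popular and the remaining messages each contribute at most one to $\sum_mp_m(v_m(s)-1)$. Thus $s^*\le3/n$, and Theorem 5.1 gives the first claim.

When $Q=P$, the success probability is the expected largest multiplicity among $n$ samples from $P$, divided by $n$. Take $j=\lfloor\log n/(2\log\log n)\rfloor$. By (8), for large $n$ each popular message occurs at least $j$ times with probability at least $(1+2j)^{-j}\ge n^{-1/2}$.

The expected number of popular messages that do so tends to infinity. By Property 2.1(d), its variance is at most its mean. Chebyshev's inequality shows that the largest multiplicity is at least $j$ with probability tending to one. □

### B.3 Proof of Theorem 5.4

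We first show that every pair $P\ll Q$ on $[d]$ satisfies

$$\mathcal E(P,Q)\le\mathcal E(U_d,U_d)=\mathbb EH(\hat U). \tag{9}$$

Put $w_m=p_m/q_m$, with $w_m=0$ if $q_m=0$. Define

$$u(x)=1-(1-x)^n,\qquad x_m(t)=q_m(1-e^{-tw_m/n}),\qquad x(t)=\sum_mx_m(t).$$

Independence of the table entries gives $\mathbb Ee^{-tX_m}=(1-x_m)^n$ and $\mathbb Ee^{-tL}=(1-x)^n$. By Property 2.1(a) and (4),

$$\mathcal E(P,Q)=\int_0^\infty\Big[\sum_mu(x_m(t))-u(x(t))\Big]\frac{dt}{t^2}.$$

Since $u$ is concave on $[0,1]$, the bracket is at most $g(x(t))$, where $g(x)=d\,u(x/d)-u(x)$. The function $g$ is nondecreasing, because $g'(x)=u'(x/d)-u'(x)\ge0$.

Since $\sum_mq_mw_m=1$, Jensen's inequality gives $x(t)\le1-e^{-t/n}$. The bracket is therefore at most $g(1-e^{-t/n})$. Equality holds for every $t$ when $P=Q=U_d$. In that case the posterior is $\hat U$, which proves (9).

Applying (9) to each tag and using Theorem 3.2 gives $I^{\rm unk}(U_d,U_n)\ge\log d-\mathbb EH(\hat U)$.

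Conversely, under any prior the ideal cipher satisfies

$$I(M;C)\le\sum_mp_mD_{\rm KL}\big(P_{C|M=m}\,\|\,U_d^{\otimes n}\big)=\mathbb E[\xi_{1/d}\log\xi_{1/d}]=\log d-\mathbb EH(\hat U).\qquad\square$$

### B.4 Proof of Theorem 5.5

Let $I_n(P',Q')$ be the mutual information of $\mathrm{HE}(Q')$ under prior $P'$. We use two results of [SCW26]. Their Theorem 3.2, applied to a decoy count of variance at most $nq_m'$, gives for every $m$

$$I_n(P',Q')\ge\frac{9p_m'(1-p_m')}{128\,(1+\sqrt{nq_m'})^2}. \tag{10}$$

Their Theorem 5.2, with the remainder bound in their Appendix C.3, gives

$$nI_n(P',Q')=\frac12\sum_m\frac{p_m'(1-p_m')}{q_m'}+O(n^{-1/2}), \tag{11}$$

uniformly when $\min_mq_m'$ is bounded away from zero.

By Cauchy–Schwarz, the minimum of the leading term at $P'=P$ is $\Phi=\frac12\big(\sum_m\sqrt{p_m(1-p_m)}\big)^2$. This proves the upper bound.

Next, let $P_n\to P$ and let the blankets $Q_n$ be arbitrary. We claim that $\liminf nI_n(P_n,Q_n)\ge\Phi$. It suffices to check subsequences on which $Q_n$ converges. If the limit has a zero entry, (10) shows that $nI_n\to\infty$. Otherwise (11) applies.

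Consequently, for each $\varepsilon>0$ there is a neighborhood of $P$ on which $nI_n\ge\Phi-\varepsilon$, for all blankets and all large $n$.

Take tagged honey ciphers whose leakage is within $n^{-2}$ of optimal. Their leakage is

$$I(M;\tau)+\mathbb E\,I_n(P_\tau,Q_\tau)=O(1/n).$$

Since $I(M;\tau)\to0$, Pinsker's inequality shows that $P_\tau\to P$ in probability. The second term is therefore at least $(\Phi-\varepsilon-o(1))/n$. Theorem 3.2 completes the proof. □
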